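# Power-Delay Tradeoff with Imperfect Prediction: A Sharp Maximal-Correlation Bound for I.I.D. Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of mobility, channels and traffic can lower the delay of a wireless network at a given power. We determine the largest factor that imperfect forecasts can gain in the large delay regime. We consider single-hop networks with $L$ users, bounded arrivals and rates, arbitrary control actions, and traffic strictly inside the capacity region. The pairs (state, forecast) are i.i.d. over frames. A predictive scheduler knows $W$ frames exactly and has forecasts of all later frames. Let $\rho<1$ be the maximal correlation between a state and its forecast. We prove that, for every predictive scheduler, some scheduler without prediction uses at most $\varepsilon$ more power and multiplies each user's average backlog by at most $(1+\gamma)/(1-\rho^2)$, up to an additive term. For fixed $\gamma>0$ and $\rho$, this term is $O(W\sqrt L)$ times logarithmic factors. For every forecast law there are single-user networks in which the factor $1/(1-\rho^2)$ is approached. A further example shows that the dependence on $L$ is optimal up to logarithms.

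## I. Introduction

An operator of cellular and Wi-Fi networks saves power by holding traffic until a cheap transmission opportunity appears, and forecasts tell it when waiting is worthwhile. Yu, Cheung, Huang and Huang [1] studied this problem with an online algorithm, ENSRA, and a predictive algorithm, P-ENSRA. In their simulations, prediction lowers the delay by 20–30%, and some gain survives when 20% of the predictions are wrong. Their proved bounds, however, are no better with prediction than without it. They leave open the effects of the window size and of prediction errors.

We ask how much *any* scheduler can gain from forecasts of a given quality. There are three difficulties. First, the optimal tradeoff of a general multi-user network is unknown, so we cannot compare two formulas. Second, a predictive scheduler's queues are correlated with the future, which defeats the usual drift argument. Third, the noise in the queues depends on the scheduler's own actions.

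In the first part of the paper, we convert an arbitrary predictive scheduler into an online one. The online scheduler simulates the predictive one, slowed down, on invented forecasts. It couples the real randomness to the part of the simulated randomness that the forecasts fail to explain, and it averages the rest away. In the second part, we construct networks that match the resulting bound.

Our contributions, for the i.i.d. model of Section II, are as follows.

- *A limit on the value of prediction (Theorem 1).* Up to an additive term, forecasts with maximal correlation $\rho<1$ gain at most a factor arbitrarily close to $1/(1-\rho^2)$. The factor does not depend on the number of users, the rate and power functions, or the forecast horizon.
- *Sharpness of the factor (Theorem 2).* For no forecast law can it be lowered.
- *Sharpness of the dependence on $L$ (Theorem 3).* At any fixed error probability below one, there are networks in which forecasts reduce the backlog per user from $\Omega(\sqrt{L/\log L})$ to a constant.

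Without prediction, square-root laws for the power-delay tradeoff are due to Berry and Gallager [2] and to Neely [3], who also found a logarithmic law for piecewise linear power curves. Neely [4] compares an online algorithm with lookahead policies, but his backlog bounds are not relative to the backlog of those policies. Huang et al. [5] study prediction when traffic can be served before it arrives, which is not allowed here.

The closest work is that of Spencer, Sudan and Xu [6]. They show that exact lookahead turns a logarithmically diverging delay into a bounded one in admission control for one queue, and they raise the question of observation noise. Xu [7] proves a matching lower bound on the order of the window, and Bray [8] obtains related results for a loss network. Xu and Chan [9] study admission control with noisy predictions. We know of no earlier sharp comparison that covers general networks and general forecast noise.

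Our proof borrows from online discrepancy theory. The biased choice between two candidates and the use of Gaussian domination come from [10]. Keeping a state exactly Gaussian appears in [11], and rounding by repeated halving appears in [12].

Sections II and III give the model and the problem. Section IV constructs the online scheduler, Section V gives the matching examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Network

Time consists of frames $t=0,1,\ldots$. The state $\omega_t$ determines an observable part $s_t$ (locations and channels) and an arrival vector $A_t\in[0,1]^L$. The operator chooses an action $a_t$ from a set that depends on $s_t$. The action offers service $r_t=r(s_t,a_t)\in[0,1]^L$ and consumes power $p_t=p(s_t,a_t)\in[0,1]$. All spaces are standard Borel.

The queues start empty and satisfy, coordinatewise,
$$Q(t+1)=Q(t)+A_t-u_t,\qquad 0\le u_t\le r_t,\qquad Q(t+1)\le[Q(t)-r_t]^++A_t. \tag{1}$$
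The departures $u_t$ are determined by $Q(t)$, $\omega_t$ and $a_t$.

The two-timescale model of [1] has this form. There, an action is a network selection together with the subchannel and power allocations for the $T$ slots of a frame. Traffic is measured in units of $T\max(A_{\max},r_{\max})$, and power in units of $P_{\max}$.

As in [1], the traffic has slack $\eta>0$: some randomized rule that looks only at $s_t$ achieves $\mathbb E r_t\ge \mathbb E A_t+\eta\mathbf 1$. We call it the *slack rule*.

### B. Forecasts

Frame $t$ has a forecast $f_t$, and the pairs $(\omega_t,f_t)$ are i.i.d. Dependence among the users within a frame is arbitrary. The *maximal correlation* $\rho$ [13] is defined by
$$\rho^2=\sup_g\frac{\operatorname{Var}\,\mathbb E[g(\omega)\mid f]}{\operatorname{Var}g(\omega)},$$
where $g$ ranges over nonconstant square-integrable functions. With $\delta=1-\rho^2$, every such $g$ satisfies
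$$\mathbb E\operatorname{Var}(g(\omega)\mid f)\ge\delta\operatorname{Var}g(\omega). \tag{2}$$

Consider, for example, errors of the kind simulated in [1]. Suppose that the state consists of independent items. The forecast replaces each item, independently with probability $\alpha$, by a value independent of the state.

For a single item, even a forecaster who knew whether a replacement had occurred would explain only a fraction $1-\alpha$ of any variance. Hence $\rho^2\le1-\alpha$. If the replacement has the item's own distribution, then $\mathbb E[g(\omega)\mid f]=(1-\alpha)g(f)$ for centered $g$, so $\rho=1-\alpha$. Both statements extend to the whole state, because the maximal correlation of independent pairs is the largest of the individual ones [14].

## III. Problem Formulation

We compare two classes of randomized schedulers. Both know the distributions.

- An *online* scheduler chooses $a_t$ from $\omega_0,\ldots,\omega_{t-1}$ and $s_t$. These are the observations available to ENSRA.
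- A *predictive* scheduler with window $W\ge1$ chooses $a_t$ from $\omega_0,\ldots,\omega_{t+W-1}$ and the entire sequence $f_0,f_1,\ldots$.

P-ENSRA is predictive with $\rho=0$, since it knows nothing beyond its window.

The average power of a scheduler and the average backlog of user $l$ are
$$P=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb Ep_t,\qquad b_l=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb EQ_l(t).$$
By Little's law, ratios of backlogs are ratios of delays. Given a predictive scheduler, we seek an online scheduler with almost the same power and with backlogs as small as possible.

Throughout, $C$ and $c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. For symmetric matrices, $\preceq$ is the semidefinite order, $\langle M,N\rangle=\operatorname{tr}MN$, and $M_+$ is the positive part.

## IV. Scheduling Without Prediction

Fix a predictive scheduler, and assume $\delta>0$. The idea of the construction is a scaling argument. Averaging the predictive queue over the forecasts keeps it nonnegative, preserves its mean, and should leave a fraction $\delta$ of its noise variance. Stretching both time and queue length by $\lambda$ preserves the drift per frame and multiplies the variance per frame by $\lambda$. With $\lambda\approx1/\delta$, the stretched process therefore has as much noise as the real system. The rest of this section makes the idea rigorous.

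### A. Parameters

Take $0<\varepsilon\le\gamma\le1/40$ for now. Put
$$\Lambda=\log\frac{2LW}{\varepsilon\eta\gamma\delta},\qquad \ell=C_1\Lambda,\qquad \lambda=\frac{1+10\gamma}{\delta},\qquad n=\Big\lceil\frac W\gamma\Big\rceil,\qquad q=\frac{1-\varepsilon}{\lambda n},$$
$$R=2\lambda n\sqrt L,\qquad \sigma=\frac{R\ell}{\gamma},\qquad \kappa=\frac{2n}{\gamma\delta},\qquad K=C_2\sigma\sqrt\ell,\qquad H=\Big\lceil\frac{16K}{\varepsilon\eta}\Big\rceil .$$
Here $C_2$, and then $C_1$, are chosen as large absolute constants. Real time is divided into *epochs* of $H$ frames.

### B. Rules extracted from the predictive scheduler

Divide a run of the predictive scheduler, with queues $\tilde Q$, into *blocks* of $n$ frames. Let $\Omega_k$ consist of the states and forecasts of block $k$. Let $F_k$ consist of its forecasts and its first $W-1$ states. Let $U$ be the scheduler's private randomness. The actions in block $k$ and the increment
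$$\Delta_k=\tilde Q((k+1)n)-\tilde Q(kn)$$
are functions of $\Omega_0,\ldots,\Omega_k$, of $F_{k+1},F_{k+2},\ldots$, and of $U$.

Fix a history $h=(\Omega_0,\ldots,\Omega_{k-1})$, and let $J$ be a uniformly random frame of block $k$. Given $h$, the variable $s_J$ has the law of $s_0$. We define a rule $\nu_h(\cdot\mid s)$ that outputs a pair $(a,u)$, where $a$ is allowed at $s$ and $0\le u\le r(s,a)$:

- With probability $1-\varepsilon$, draw from the law of $(a_J,u_J)$ given $h$ and $s_J=s$.
- With probability $\varepsilon$, draw $a$ from the slack rule and put $u=r(s,a)$.

Apply this rule to a fresh state. Write $\mu_h=\mathbb E(A-u)$ and $\Gamma_h=\mathbb E\operatorname{Cov}(u\mid s)$. Then
$$\mu_h\le\lambda q\,\mathbb E[\Delta_k\mid h]-\varepsilon\eta\mathbf 1. \tag{3}$$

The *innovation* of the block and its covariance are
$$\iota=\mathbb E[\Delta_k\mid h,\Omega_k]-\mathbb E[\Delta_k\mid h,F_k],\qquad S_h=\mathbb E[\iota\iota^{\mathsf T}\mid h].$$
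Note that $|\lambda\iota|\le R$. The quality of the forecasts enters only through the next lemma.

**Lemma 1.** *Under the rule $\nu_h$,*
$$\operatorname{Cov}(A-u)\preceq\frac{1+\gamma}{(1-\gamma)n\delta}S_h+\frac{3n}{\gamma\delta}\Gamma_h .$$

The simulation will absorb the first term. The second term is variation among actions that are available in the same state, and feedback can remove it.

### C. The virtual process

Algorithm 1 defines an auxiliary process driven by the real states. It maintains a simulated history $h$ of $k=k(t)$ blocks, a vector $G_t$, and a matrix $D_t\succeq0$. We write $\Sigma_t=2\sigma^2I+D_t$.

**Algorithm 1 (virtual process).** Draw $U$ and i.i.d. $F_0,F_1,\ldots$, independently of the real states. Start with $h$ empty. In frame $t$:

1. If an epoch begins, set $D_t=0$ and draw a fresh $G_t\sim N(0,2\sigma^2I)$. Otherwise set $(G_t,D_t)=(G_{t-1}^+,D_{t-1}^+)$.
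2. Draw $(a,u)$ and $(a',u')$ independently from $\nu_h(\cdot\mid s_t)$. Let $\chi$ be $\kappa(u-u')^{\mathsf T}\Sigma_t^{-1}G_t$, clipped to $[-1,1]$. Select the first pair with probability $(1+\chi)/2$, and otherwise the second. Call the result $(\hat a_t,\hat u_t)$.
3. After the arrivals, put $X_t=G_t+A_t-\hat u_t-\mu_h$.
4. Toss an independent coin $c_t$ with $\Pr(c_t=1)=q$. If $c_t=1$, read $F_k$. Put
$$B_t=\frac{1-\gamma}{1+\gamma}\lambda^2c_t\operatorname{Cov}(\iota\mid h,F_k),\qquad \bar B_t=\frac{1-\gamma}{1+\gamma}\lambda^2qS_h,$$
$$D_t^+=\big(D_t+(1-\gamma)\bar B_t-B_t\big)_+ .$$
5. Given $X_t$, use fresh randomness and the coupling of Lemma 2 to draw $G_t^+$ and, if $c_t=1$, the block $\Omega_k$. If $c_t=1$, append $\Omega_k$ to $h$.

**Lemma 2.** *Fix $h,D_t,c_t$ and, if $c_t=1$, $F_k$. Suppose that $G_t\sim N(0,\Sigma_t)$ is independent of $\omega_t$. Let $G_t^+\sim N(0,2\sigma^2I+D_t^+)$. If $c_t=1$, let $\Omega_k$ be independent of $G_t^+$ and have its conditional law given $F_k$. These variables can be coupled with $X_t$ so that*
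$$\vartheta_t=X_t-\mathbb E[G_t^++\lambda c_t\iota\mid X_t]\quad\text{satisfies}\quad\mathbb E|\vartheta_t|\le CRe^{-c\ell}.$$

**Lemma 3.** *The simulated blocks are i.i.d. with the correct law, and are independent of $U$ and of the coins. Fix an epoch and a coordinate. The largest absolute partial sum of $G_t^+-G_t+\vartheta_t$ in that epoch has sixth moment at most $K^6$, conditionally on the earlier epochs.*

### D. The online scheduler

Let $\pi_t$ be the conditional law of $(\hat a_t,\hat u_t)$ given $\omega_0,\ldots,\omega_{t-1}$ and $s_t$. This law averages out all internal randomness of Algorithm 1, including the invented forecasts. It is available online, and it is concentrated on feasible pairs. The online scheduler plays one pair per frame, chosen as in the next lemma.

**Lemma 4.** *Fix the real states. One can choose online feasible pairs $(a_t,u_t^*)$ with the following property. Consider the difference between $(u_t^*,p_t)$ and its mean under $\pi_t$. In each epoch and each coordinate, the largest absolute partial sum of this difference has sixth moment at most $K^6$. The choices in different epochs are independent.*

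### E. Performance analysis

**Theorem 1.** *In the model of Section II, suppose that $\rho<1$. Consider any predictive scheduler with window $W$, average power $P$ and average backlogs $b_1,\ldots,b_L$. For all $\varepsilon,\gamma\in(0,1]$, there is an online scheduler with average power at most $P+\varepsilon$ and with*
$$b_l^{\rm on}\le\frac1{1-\rho^2}\left((1+\gamma)\,b_l+\frac{CW\sqrt L}{\gamma^2}\,\Lambda^{3/2}\right)\qquad\text{for every user }l,$$
*where $\Lambda=\log\frac{2LW}{\varepsilon\eta\gamma(1-\rho^2)}$.*

To interpret the theorem, fix the network, $W$ and $\rho<1$. Let $B^{\rm on}(\varepsilon)$ and $B^{\rm pre}(\varepsilon)$ be the infima of $\sum_lb_l$ in the two classes, at power within $\varepsilon$ of the minimum needed for stability. Suppose that $B^{\rm on}(\varepsilon)/\log^{3/2}(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. This holds under the square-root laws of [2], [3]. Applying Theorem 1 with tolerance $\varepsilon^2$ and letting $\gamma\to0$ slowly gives
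$$B^{\rm pre}(\varepsilon)\ge\big(1-\rho^2-o(1)\big)\,B^{\rm on}(\varepsilon+\varepsilon^2).$$

Thus a fixed window of exact prediction does not change the leading factor in this bound. Only the quality of the long-range forecasts does. For the example of Section II-B with 20% errors, the factor is at most $5$. It is at most $25/9$ when the wrong values have the true distribution.

## V. Scheduling With Prediction

Both constructions below are instances of the model of [1] with $T=1$.

### A. The factor is optimal for every forecast law

**Theorem 2.** *Fix any law of $(\omega,f)$ with $\omega$ nonconstant. Fix $\beta<1/(1-\rho^2)$, where any $\beta$ is allowed if $\rho=1$. For all small $\varepsilon$, there are a single-user network driven by $\omega$, with $\eta=1/2$, and a number $b=\Theta(\log^3(1/\varepsilon))$ such that:*

- *some predictive scheduler with $W=1$ has average backlog at most $b$, at some power $P$;*
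- *every online scheduler with power at most $P+\varepsilon$ has average backlog at least $\beta b$.*

For $\rho<1$ and fixed $\gamma$, the additive term of Theorem 1 is $o(b)$ in these networks. Hence $1/(1-\rho^2)$ is exactly the best factor in that theorem.

### B. The additive term must grow with the number of users

**Theorem 3.** *Fix $\alpha\in[0,1)$. For all large odd $L$, there is a network with $\eta=1/L$, and with forecasts of maximal correlation $1-\alpha$, such that:*

- *some predictive scheduler with $W=1$, using only the next forecast, has power at most $\alpha/4$ and keeps every queue at most $3/2$;*
- *every online scheduler with power at most $(1+\alpha)/8$ has $\frac1L\sum_lb_l\ge c(1-\alpha)\sqrt{L/\log L}$.*

This example uses correlated user locations and the general Wi-Fi rate functions permitted in [1]. It is a worst-case construction.

## VI. Conclusion

For i.i.d. single-hop networks, the largest factor that a forecast can gain in the large delay regime is $1/(1-\rho^2)$. At small delays, noisy forecasts can gain a factor of order $\sqrt L$, up to logarithms.

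Theorem 1 is an existence result, and we make no claim about the running time of its scheduler. We also do not claim that its additive term is optimal in $W$, $\gamma$ or $\Lambda$. It does not cover $\rho=1$, or Markovian mobility such as that in the simulations of [1].

## Appendix

We use four published results.

**(F1)** *Approximate form of Strassen's theorem* [15]. Let $X,Y$ be integrable random vectors. The infimum of $\mathbb E|X-\mathbb E[Y\mid X]|$ over all couplings equals the supremum of $\mathbb E\varphi(X)-\mathbb E\varphi(Y)$ over convex 1-Lipschitz $\varphi$.

**(F2)** *Lieb's inequality* [16]. For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$, we have $\mathbb E\operatorname{tr}e^{M+Z}\le\operatorname{tr}\exp(M+\log\mathbb Ee^Z)$.

**(F3)** *Online balancing* [10, Theorem 1.1]. Let $m$ vectors of norm at most 1 in $\mathbb R^d$ be fixed in advance and revealed one at a time. A randomized online algorithm assigns them signs so that, with probability at least $1-\tau$, all signed partial sums have maximum norm $O(\log(dm/\tau))$.

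**(F4)** *Kingman's bound* [17]. Consider a random walk from 0 whose steps have mean $-m<0$ and variance $v$. Its expected supremum is at most $v/(2m)$.

### A. Proof of Lemma 1

Condition on $h$. Let $\bar u(s)$ be the mean of $u$ under $\nu_h(\cdot\mid s)$, and put $\zeta(\omega)=A-\bar u(s)$. The rule looks only at $s$, so
$$\operatorname{Cov}(A-u)=\operatorname{Cov}\zeta+\Gamma_h .$$

Summing over the frames of block $k$ gives
$$\Delta_k=\sum_j\zeta(\omega_j)+\sum_j\big(\bar u(s_j)-u_j\big).$$
Fix $y\in\mathbb R^L$. Apply the orthogonal projection $Z\mapsto\mathbb E[Z\mid\Omega_k]-\mathbb E[Z\mid F_k]$ to the inner product of this identity with $y$. The left side becomes $y^{\mathsf T}\iota$.

At least $(1-\gamma)n$ states of the block are not contained in $F_k$. By independence and (2), the first sum projects to a variable with second moment at least $(1-\gamma)n\delta\operatorname{Var}(y^{\mathsf T}\zeta)$.

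By Cauchy–Schwarz, the second sum contributes a variable with second moment at most
$$n^2\,\mathbb E\big(y^{\mathsf T}(\bar u(s_J)-u_J)\big)^2\le\frac{n^2}{1-\varepsilon}\,y^{\mathsf T}\Gamma_hy .$$

The inequality $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$ now yields
$$(1-\gamma)n\delta\operatorname{Cov}\zeta\preceq(1+\gamma)S_h+2(1+1/\gamma)n^2\Gamma_h .$$
Divide by $(1-\gamma)n\delta$, add $\Gamma_h$, and use $\gamma\le1/40$. ∎

### B. Proof of Lemma 2

Fix a convex 1-Lipschitz $\varphi$. In this proof, $x\lesssim y$ means $x\le y+CRe^{-c\ell}$.

*Step 1: after Gaussian smoothing, only covariances matter.* Let $\Sigma\succeq\sigma^2I$. Let $\psi$ be the convolution of $\varphi$ with $N(0,\Sigma)$, and put $M=\nabla^2\psi(0)\succeq0$.

Let $\varphi_1$ be the convolution of $\varphi$ with $N(0,\Sigma/2)$. Convexity and Gaussian integration by parts give $0\preceq\nabla^2\varphi_1\preceq(2/\sigma)I$. For $Z\sim N(0,\Sigma/2)$, a change of measure gives
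$$\nabla^2\psi(x)=\mathbb E\big[\nabla^2\varphi_1(Z)\,\mathcal E\big],\qquad \mathcal E=\exp\big(2x^{\mathsf T}\Sigma^{-1}Z-x^{\mathsf T}\Sigma^{-1}x\big).$$

Suppose that $|x|\le R\sqrt\ell$. Then $\mathbb E\mathcal E=1$, and $\log\mathcal E$ is Gaussian with variance at most $2\gamma^2/\ell$. Hence $\mathbb E(|\mathcal E-1|-\gamma)^+\le Ce^{-c\ell}$. Since $\nabla^2\varphi_1\succeq0$, we obtain
$$(1-\gamma)M-\frac{Ce^{-c\ell}}\sigma I\preceq\nabla^2\psi(x)\preceq(1+\gamma)M+\frac{Ce^{-c\ell}}\sigma I. \tag{4}$$

Let $\xi$ be centered, and either bounded by $R$ or Gaussian with $\mathbb E|\xi|^2\le R^2$. In the Gaussian case $\Pr(|\xi|>R\sqrt\ell)\le2e^{-\ell/4}$, and on this event we use $\nabla^2\psi\preceq(2/\sigma)I$. In both cases, Taylor's formula and (4) give
$$\frac{1-\gamma}2\langle M,\operatorname{Cov}\xi\rangle\lesssim\mathbb E\psi(\xi)-\psi(0)\lesssim\frac{1+\gamma}2\langle M,\operatorname{Cov}\xi\rangle. \tag{5}$$

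*Step 2: the real frame.* Take $\Sigma=\Sigma_t$. Put $x=A_t-u-\mu_h$ and $x'=A_t-u'-\mu_h$. These vectors are identically distributed, centered, bounded by $R$, and independent of $G_t$. The selection rule gives
$$\mathbb E\varphi(X_t)=\mathbb E\psi(x)+\tfrac12\mathbb E\big[\chi\,(\varphi(G_t+x)-\varphi(G_t+x'))\big].$$

Before clipping, $\chi$ equals $-\kappa(x-x')^{\mathsf T}\Sigma_t^{-1}G_t$. Given $x,x'$, this is a centered Gaussian with standard deviation at most $\kappa\sqrt L/\sigma\le1/\ell$. The difference of the two values of $\varphi$ is at most $\sqrt L$. Removing the clipping therefore costs at most $CRe^{-c\ell}$.

Gaussian integration by parts then turns the last term into
$$-\frac\kappa2\,\mathbb E\big[(x-x')^{\mathsf T}(\nabla\psi(x)-\nabla\psi(x'))\big]\lesssim-\kappa(1-\gamma)\langle M,\Gamma_h\rangle.$$
Here we used (4) and $\mathbb E(x-x')(x-x')^{\mathsf T}=2\Gamma_h$.

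Bound $\mathbb E\psi(x)$ by (5) and Lemma 1. Since $\kappa(1-\gamma)\ge\frac{1+\gamma}2\cdot\frac{3n}{\gamma\delta}$, the terms in $\Gamma_h$ have a nonpositive sum. Thus
$$\mathbb E\varphi(X_t)\lesssim\psi(0)+\frac{(1+\gamma)^2}{2(1-\gamma)n\delta}\langle M,S_h\rangle\le\psi(0)+\frac{1-\gamma}2\big\langle M,(1-\gamma)\bar B_t\big\rangle.$$
The second inequality uses $\varepsilon\le\gamma$ and $\lambda\delta=1+10\gamma\ge(1+\gamma)^3/(1-\gamma)^5$.

Both $B_t$ and $\bar B_t$ have trace at most $R^2$. The lower bound in (5), for a Gaussian $\xi$ with covariance $(1-\gamma)\bar B_t$, gives
$$\mathbb E\varphi(X_t)\lesssim\mathbb E\varphi(Z_1),\qquad Z_1\sim N\big(0,\Sigma_t+(1-\gamma)\bar B_t\big).$$

*Step 3: the simulated block.* Put $\Sigma'=\Sigma_t+(1-\gamma)\bar B_t-B_t$, so that $\Sigma'\succeq\sigma^2I$. In law, $Z_1$ is the sum of $Z_2\sim N(0,\Sigma')$ and an independent $N(0,B_t)$ vector.

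Given $c_t$ and $F_k$, the vector $\lambda c_t\iota$ is centered and bounded by $R$, and $(1-\gamma)\operatorname{Cov}(\lambda c_t\iota)=(1+\gamma)B_t$. Two applications of (5) with $\Sigma=\Sigma'$ give the first inequality in
$$\mathbb E\varphi(Z_1)\lesssim\mathbb E\varphi(Z_2+\lambda c_t\iota)\le\mathbb E\varphi(G_t^++\lambda c_t\iota).$$
The second is Jensen's inequality, since $\Sigma'\preceq2\sigma^2I+D_t^+$.

By (F1), $X_t$ can be coupled with the sum $G_t^++\lambda c_t\iota$ with the stated error. We then draw $(G_t^+,\Omega_k)$ from its conditional law given this sum. The coupling can be chosen measurably in the fixed data by the usual measurable selection argument. ∎

### C. Proof of Lemma 3

Let $\mathcal V_t$ be generated by $U$, all coins, all $F_k$, the complete past before the current epoch, and the blocks generated before frame $t$. We claim that $G_t\sim N(0,\Sigma_t)$ given $\mathcal V_t$.

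This holds at the start of an epoch. Suppose that it holds at $t$. The state $\omega_t$ is independent of $(\mathcal V_t,G_t)$, so Lemma 2 applies given $\mathcal V_t$. Hence a new block has its prescribed law given $F_k$, and $G_t^+$ is Gaussian and independent of that block. This proves the claim by induction. It also proves the assertion about the blocks.

For the moment bound, condition on the past before the epoch, and put $\theta=\gamma/R^2$. Given the past before frame $t$, the matrix $B_t$ has mean $\bar B_t$ and satisfies $0\preceq B_t\preceq R^2I$. Therefore
$$\mathbb Ee^{-\theta B_t}\preceq I-\theta(1-\gamma)\bar B_t,\qquad\text{and so}\qquad\log\mathbb Ee^{-\theta B_t}\preceq-\theta(1-\gamma)\bar B_t .$$

By (F2) and the inequality $\operatorname{tr}e^{M_+}\le\operatorname{tr}e^M+L$,
$$\mathbb E\operatorname{tr}e^{\theta D_t^+}\le\mathbb E\operatorname{tr}e^{\theta D_t}+L.$$
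Throughout the epoch we thus have $\Pr(\|D_t^+\|>x)\le L(H+1)e^{-\theta x}$.

For large $C_1$ we have $L(H+1)\le e^\ell$. The $L^\ell$ norm of $\|D_t^+\|$ is then at most $C\ell/\theta\le C\sigma^2$. By conditional normality, each coordinate of $G_t$ and $G_t^+$ has $L^\ell$ norm at most $C\sigma\sqrt\ell$. Taking the maximum over the epoch costs a factor $(H+1)^{1/\ell}\le e$. The partial sums of $G_t^+-G_t$ telescope, so their maximum has $L^6$ norm at most $C\sigma\sqrt\ell$.

The same estimates give $\mathbb E|\vartheta_t|^{11}\le(C\sigma\sqrt L)^{11}$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E|\vartheta_t|^6\le(CRe^{-c\ell})^{1/2}(C\sigma\sqrt L)^{11/2}\le H^{-6}.$$
The last inequality holds for large $C_1$, because $R,\sigma,L,H$ are bounded by fixed powers of $C_1e^\Lambda$, whereas $\ell=C_1\Lambda$. The sum of $|\vartheta_t|$ over the epoch thus has $L^6$ norm at most 1. Choosing $C_2$ large completes the proof. ∎

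### D. Proof of Lemma 4

Choose $m$ with $H^2\le2^m<2H^2$. In each frame, draw $2^m$ independent candidates from $\pi_t$, and represent each by its vector $(u,p)\in[0,1]^{L+1}$. Consider the difference between their sample mean and their true mean. By Hoeffding's inequality, all its partial sums in the epoch are at most 1 in every coordinate, except with probability $H^{-6}$.

Now halve the candidates in rounds $j=m,\ldots,1$. In round $j$, pair the $2^j$ survivors and feed the differences, divided by $\sqrt{L+1}$, to the algorithm of (F3). Keep the member of each pair that the sign indicates. Each round has its own independent copy of that algorithm, which runs throughout the epoch. The inputs to a copy do not depend on its own randomness, so (F3) applies. We use failure probability $H^{-6}/m$, and choose arbitrarily after a failure.

Round $j$ changes the mean of the survivors by $2^{-j}$ times the signed sum of the differences. The last survivor is played. Except with probability $2H^{-6}$, all partial sums of the total error are therefore at most
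$$1+\sum_j2^{-j}C\sqrt L\log(LH)\le C\sqrt L\,\ell$$
in each coordinate. They never exceed $H$. Their maximum thus has $L^6$ norm at most $C\sqrt L\,\ell+2\le K$. ∎

### E. Proof of Theorem 1

**Part A: an estimate for sums over epochs.** Let $y_t$ be an adapted real sequence. Suppose that in each epoch the largest absolute partial sum $\Xi$ has conditional sixth moment at most $K^6$. We claim that
$$\mathbb E\max_{0\le s\le t}\sum_{\tau=s}^{t-1}\Big(y_\tau-\frac{\varepsilon\eta}2\Big)\le CK. \tag{6}$$

Number the epochs backward, with epoch 0 containing $t$. Recall that $H\varepsilon\eta/2\ge8K$. If $s$ lies in epoch $j$, the sum is at most
$$2\sum_{i=0}^j\Xi_i-8K(j-1)^+.$$

We have $\sum_{i=1}^j\Xi_i\le jK+M_j$, where $M_j$ is a sum of $j$ martingale differences. Burkholder's inequality gives $\mathbb EM_j^6\le Cj^3K^6$. The maximum in (6) is therefore at most
$$2\Xi_0+2\Xi_1+2\sum_{j\ge2}(M_j-jK)^+.$$
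Since $\mathbb E(M_j-jK)^+\le\mathbb EM_j^6/(jK)^5\le CK/j^2$, the claim follows.

**Part B: backlog.** Let $\mathcal R$ be generated by all real states. The pair $(\hat a_t,\hat u_t)$ depends on them only through $\omega_0,\ldots,\omega_{t-1}$ and $s_t$. Hence $\pi_t$ is also its law given $\mathcal R$.

Step 5 of Algorithm 1 uses fresh randomness. The definition of $\vartheta_t$ therefore gives
$$\mathbb E[A_t-\hat u_t\mid\mathcal R]=\mathbb E\big[G_t^+-G_t+\vartheta_t+\lambda c_t\iota+\mu_h\,\big|\,\mathcal R\big]. \tag{7}$$

The variables $U,F_{k+1},F_{k+2},\ldots$ are still unread when frame $t$ ends, and they are independent of $\mathcal R$. On $\{c_t=1\}$, averaging $\Delta_k$ over them gives $\iota+\mathbb E[\Delta_k\mid h,F_k]$. Likewise, $c_t$ and $F_k$ are independent of $\mathcal R$ and of everything used before frame $t$. Consequently,
$$\mathbb E[\lambda c_t\Delta_k\mid\mathcal R]=\mathbb E\big[\lambda c_t\iota+\lambda q\,\mathbb E[\Delta_k\mid h]\,\big|\,\mathcal R\big].$$

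Together with (3) and (7), this yields
$$\mathbb E[A_t-\hat u_t\mid\mathcal R]\le\mathbb E\big[\lambda c_t\Delta_{k(t)}+G_t^+-G_t+\vartheta_t\,\big|\,\mathcal R\big]-\varepsilon\eta\mathbf 1. \tag{8}$$

For the real queues, (1) and $u_t^*\le r_t$ imply by induction that
$$Q_l(t)\le1+\max_{0\le s\le t}\sum_{\tau=s}^{t-1}(A_\tau-u_\tau^*)_l .$$
Write each summand as the left side of (8) plus the rounding error of Lemma 4. The simulated increments telescope, and the simulated queues are nonnegative, so
$$\sum_{\tau=s}^{t-1}c_\tau\Delta_{k(\tau)}\le\tilde Q(nk(t)).$$

Assign half of the drift $\varepsilon\eta$ to the terms $G_\tau^+-G_\tau+\vartheta_\tau$, and half to the rounding errors. For the former, move the maximum inside the conditional expectation by Jensen's inequality, and apply (6) with Lemma 3. For the latter, apply (6) with Lemma 4. We obtain
$$\mathbb EQ_l(t)\le\lambda\,\mathbb E\tilde Q_l(nk(t))+CK. \tag{9}$$

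The counter $k(t)$ is binomial with parameters $t$ and $q$, and is independent of the simulated run. It stays at each value for $1/q$ frames on average. For any $\beta>1$, it exceeds $\beta qN$ at time $N$ with exponentially small probability. Thus, for a nonnegative sequence $z_k=O(k+1)$, the upper Cesàro limit of $\mathbb Ez_{k(t)}$ is at most that of $z_k$.

A queue changes by at most 1 per frame. Hence $z_k=\mathbb E\tilde Q_l(nk)$ has upper Cesàro limit at most $b_l+n$. By (9) and $\lambda n\le K$,
$$b_l^{\rm on}\le\lambda b_l+CK\le\frac1\delta\left((1+10\gamma)b_l+\frac{CW\sqrt L}{\gamma^2}\Lambda^{3/2}\right).$$

**Part C: power.** Given $\mathcal V_t$ and the two candidates, $\chi$ is an odd function of a centered Gaussian. It therefore has mean zero, and the virtual action has the same mean power as $\nu_h$. That mean is at most $\varepsilon$ plus the mean power per frame of simulated block $k(t)$.

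By the Cesàro argument of Part B, the virtual process has average power at most $P+\varepsilon$. Rounding adds at most $K/H\le\varepsilon$.

Finally, given $\varepsilon,\gamma\in(0,1]$, run the construction with $\gamma/40$ and $\min(\varepsilon/2,\gamma/40)$. This changes $\Lambda$ by at most a constant factor. ∎

### F. Proof of Theorem 2

**The network.** Choose $\delta'>1-\rho^2$ and a small $\gamma>0$ such that
$$\frac{1-2\gamma}{(1+2\gamma)\delta'}>\beta.$$
Bounded functions are dense in $L^2$. Hence there is a centered function $\xi(\omega)$ with $|\xi|\le1/8$, variance $v>0$, and $\mathbb E\operatorname{Var}(\xi\mid f)\le\delta'v$. Put $\mu=\log^{-2}(1/\varepsilon)$. All asymptotics below are as $\varepsilon\to0$.

The arrivals are $A_t=\frac12+\xi_t$. The user can join a free Wi-Fi network of rate $\frac12-\mu$, or a second Wi-Fi network of rate 1 and power 1. The macrocell gain is zero.

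Let $I_t$ indicate use of the second network. Define the lost service by $w_t=\frac12-\mu+(\frac12+\mu)I_t-u_t\in[0,1]$. Then
$$Q(t+1)=Q(t)+\xi_t+\mu-(\tfrac12+\mu)I_t+w_t. \tag{10}$$

Finite average backlog and bounded increments imply $\mathbb EQ(t)/t\to0$. The upper time averages of $\mathbb Ew_t$ and $\mathbb EI_t$ thus satisfy
$$\bar w=(\tfrac12+\mu)(\bar I-P_0),\qquad P_0=\mu/(\tfrac12+\mu). \tag{11}$$

**The predictive scheduler.** Write $\hat\xi_t=\mathbb E[\xi_t\mid f_t]$ and $\xi_t'=\xi_t-\hat\xi_t$. Put $\theta'=2(1-2\gamma)\mu/(\delta'v)$. For small $\mu$,
$$\mathbb Ee^{-\theta'(\xi'+(1-\gamma)\mu)}\le1-\gamma\theta'\mu+O(\mu^3)\le1. \tag{12}$$

As in [6], we use an extremum of a random walk over the future. Define
$$Y_t=\sup_{j\ge t}\sum_{\tau=t}^{j-1}(-\hat\xi_\tau-\gamma\mu),\qquad K_0=2+\frac{\log(1/\varepsilon)}{\theta'},\qquad Z_t=Q(t)-Y_t-K_0 .$$
Then $-\frac18\le Y_{t+1}-Y_t\le\hat\xi_t+\gamma\mu$, and $\mathbb EY_t\le v/(2\gamma\mu)$ by (F4). The scheduler uses the second network if $Z_t>0$, and the free network otherwise. There are two cases:

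- If $Z_t>0$, then $-1\le Z_{t+1}\le Z_t$.
- If $Z_t\le0$, then $Z_t+\xi_t'+(1-\gamma)\mu\le Z_{t+1}\le1$.

Hence $Q(t)\le K_0+Y_t+1$. The average backlog is at most
$$b=K_0+1+\frac v{2\gamma\mu}=(1+o(1))\frac{\delta'v\log(1/\varepsilon)}{2(1-2\gamma)\mu}.$$

The two cases also show that $Z$ becomes positive at an almost surely finite time. After that time,
$$-Z_t\le1+\max_{s\le t}\sum_{\tau=s}^{t-1}\big(-\xi_\tau'-(1-\gamma)\mu\big).$$
Service is lost only if $Q(t)<1$, which forces this maximum above $K_0-2$. By (12) and the maximal inequality for nonnegative supermartingales, that event has probability at most $\varepsilon$. Thus $\bar w\le\varepsilon$, and (11) gives $P\le P_0+2\varepsilon$.

**Online schedulers.** Consider one with finite average backlog and power at most $P+\varepsilon$. By (11), $\bar w\le3\varepsilon$. Put $\theta=2(1+2\gamma)\mu/v$. For small $\mu$,
$$\mathbb Ee^{-\theta(\xi+\mu)}=1+2\gamma\theta\mu+O(\mu^3)\ge1+\gamma\theta\mu.$$

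The function $e^{-\theta x}$ is decreasing and $2\theta$-Lipschitz on $[-1,\infty)$. Moreover, $Q(t)$ is independent of $\xi_t$. By (10),
$$\mathbb Ee^{-\theta Q(t+1)}\ge(1+\gamma\theta\mu)\,\mathbb Ee^{-\theta Q(t)}-2\theta\,\mathbb Ew_t .$$
The upper time average of $\mathbb Ee^{-\theta Q(t)}$ is therefore at most $6\varepsilon/(\gamma\mu)$. By Jensen's inequality, the average backlog is at least
$$\frac1\theta\log\frac{\gamma\mu}{6\varepsilon}=(1-o(1))\frac{v\log(1/\varepsilon)}{2(1+2\gamma)\mu}\ge\beta b .\qquad∎$$

### G. Proof of Theorem 3

**Service patterns.** Write $L=2d+1$. Put $N=L^2$ and $m=\lfloor c_0d/\log d\rfloor$, where $c_0$ is a small absolute constant. For each unordered pair $\{i,j\}$ of elements of $\{1,\ldots,N\}$, allowing $i=j$, choose an independent uniform $\tau_{ij}\in\{\pm1\}^d$. Define the *pattern* $v_{ij}=(\tau_{ij},-\tau_{ij})$. Its coordinates sum to zero.

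Fix a coefficient vector $z\ne0$. By the Paley–Zygmund inequality, each coordinate of $\sum z_{ij}\tau_{ij}$ has absolute value at least $|z|/2$ with probability at least $3/16$. The coordinates are independent. Hence, except with probability $e^{-cd}$,
$$\Big\|\sum z_{ij}v_{ij}\Big\|_1\ge cd\,|z|. \tag{13}$$
At most $(2N^2)^m$ vectors $z$ arise from signed sums of $m$ patterns. For small $c_0$, a union bound lets us fix the patterns so that (13) holds for all of them.

**The network.** The state $s$ is uniform on $\{1,\ldots,N\}$, and user $l$ is at location $(s,l)$. The forecast equals $s$ with probability $1-\alpha$, and is otherwise an independent uniform value. Thus $\rho=1-\alpha$. Each of the first $2d$ users receives traffic $1/2$ per frame. User $L$ receives none.

Each signed pattern $\pm v_{ij}$ defines a group, consisting of the $d$ users at which it is positive together with user $L$. Each group has two Wi-Fi networks, which cover only its members:

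- A *free* network covers them when $s\in\{i,j\}$, and uses no power.
- A *paid* network covers them in every state, and uses power $1/2$ when active.

A network is active only when all $d+1$ members join it, and it then gives each of them rate 1. Otherwise it gives rate 0. User $L$ belongs to every group, so at most one network is active.

The macrocell has one subchannel, with maximal rate 1 and maximal power $1/2$. Choosing a random sign, and giving the macrocell to a random user outside the group, shows that the slack is at least $1/L$.

**The predictive scheduler.** In an even frame $t$, use the free network of the pattern $v_{s_t,f_{t+1}}$. In frame $t+1$, use the opposite pattern, paying only if the forecast was wrong. Each of the first $2d$ users is offered rate 1 once in each pair of frames. By induction, its queue is at most 1 at even times and at most $3/2$ at odd times. The average power is at most $\alpha/4$.

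**Online schedulers.** Assume finite average backlogs and power at most $(1+\alpha)/8$. Paid networks are then active in a fraction at most $(1+\alpha)/4$ of the frames.

Let $y_t$ be the active signed pattern. If no network is active, take an arbitrary pattern that is free in state $s_t$. On the first $2d$ users, write
$$Q(t+1)-Q(t)=-y_t/2+w_t.$$
Only the macrocell can make a coordinate of $w_t$ negative, so $\|w_t\|_1\le\mathbf 1^{\mathsf T}w_t+2$. The term $\mathbf 1^{\mathsf T}w_t$ is the change in total backlog. The time average of $\mathbb E\|w_t\|_1$ is therefore at most 2.

Consider $m$ consecutive frames. Call a frame *new* if no paid network is active in it, and its state is not an index of a pattern used earlier in these frames. For an online scheduler, the state is independent of the earlier choices. The second condition therefore fails with probability at most $2m/N$.

Let $m'$ be the number of frames that are not new. Each new frame introduces an unused pattern, and each other frame repeats at most one. At least $m-2m'$ patterns are thus used exactly once. The coefficient vector $z$ of $\sum y_t$ consequently satisfies $|z|\ge(m-2m')/\sqrt m$.

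Apply (13), take expectations, and average over the starting frame. Since $\|Q(t+m)-Q(t)\|_1\le\|Q(t+m)\|_1+\|Q(t)\|_1$, we obtain
$$2\sum_lb_l\ge\frac{cd\sqrt m}2\left(\frac{1-\alpha}2-\frac{4m}N\right)-2m .$$
For large $L$, the right side is at least an absolute constant times $(1-\alpha)L\sqrt{L/\log L}$. ∎
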